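\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\title{One Preconditioner for All Sample Sizes\\ in Linear Regression under Covariate Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear regression under covariate shift involves three matrices: the source covariance, the target covariance, and the ellipsoid containing the regression vector. In general they have no common eigenbasis, and the known minimax estimators solve a new matrix program for each sample size. This paper asks two questions: (i) is there one ordered list of features whose prefixes are optimal at \emph{all} sample sizes, as principal components are in the absence of shift? (ii) is there one preconditioner under which a single run of SGD is optimal at all times? We answer both affirmatively for every triple of matrices. For (i), we construct an ordered basis, independent of the sample size, noise level and radius, in which truncation is optimal up to universal constants. For (ii), averaged SGD with a fixed preconditioner and step size $t^{-1/4}$ matches, at every time and up to a universal constant, the guarantee of the estimator designed for that time. The bound has no logarithmic factors and requires neither momentum nor spectral decay. The step sizes may violate the usual trace condition, and we determine when this is necessary.
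\end{abstract}

\section{Introduction}

In many learning problems one chooses a representation once, and the amount of data only decides how much of it is used. Linear regression without distribution shift is the basic example. If the regression vector lies in an ellipsoid $\{w:w^\top Mw\le1\}$ and the covariates have covariance $S$, one can diagonalize $S$ and $M$ together and order the resulting principal components. At every sample size, keeping a prefix of this list is minimax up to a constant \citep{DLM}. Early stopping relies on the same structure, since one training run learns the components in a fixed order.

Covariate shift adds a third matrix, the target covariance $T$. \citet{LZCF} show that a linear transformation of an unbiased source estimator is minimax up to constants. Their transformation solves a convex program containing the sample size $n$, and nothing in the program relates its solutions at different $n$. They also interpret SGD as a truncation in the eigenbasis of $S$, and identify classes of targets for which that truncation is nearly optimal. Their two results suggest a question:
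\begin{center}
\textit{Does every covariate shift have its own principal components: one ordered basis\\ in which truncation is minimax at all sample sizes?}
\end{center}
Any two of the three matrices can be diagonalized together, but each of the three resulting choices can lose an unbounded factor, even at one sample size (Section~\ref{sec:eigen}). Nevertheless, we prove that the answer is yes (Theorem~\ref{thm:basis}). Our basis is orthonormal for $S$ and diagonalizes $M$ only up to a factor of two. This slack is enough to accommodate an arbitrary $T$. Under Gaussian design, ordinary least squares on a prefix of the basis is then optimal at every noise level, up to universal constants in risk and sample size (Theorem~\ref{thm:ls}).

The second question is the algorithmic counterpart of the first:
\begin{center}
\textit{Can a single run of SGD, with a preconditioner fixed in advance,\\ follow the whole minimax learning curve on the target?}
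\end{center}
We prove that it can, for every $(S,T,M)$, under the moment assumptions of \citet{LZCF} (Theorem~\ref{thm:sgd}). The same run is also optimal on the source. We then show that the customary bound on the step size, in terms of the trace of the preconditioned covariance, can be incompatible with this guarantee. Its cost is governed by one explicit spectral sum (Theorem~\ref{thm:trace}).

\section{Related Work}

\textbf{Minimax Estimation under Covariate Shift.}
When the three matrices commute, the problem reduces to a weighted version of the model of \citet{Pinsker}. \citet{LHL} derive the minimax linear estimator under general shift and compare it with nonlinear estimators for commuting or rank-one targets. Near-optimality of linear estimators for general matrices is established by \citet{JN} up to a logarithm, for a larger family of constraints, and by \citet{PWX} and \citet{LZCF} up to constants for ellipsoids. In these general results a matrix is optimized anew for each sample size and noise level. Our results reduce that dependence to one scalar.

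\noindent\textbf{Truncated Series Estimators.}
\citet{DLM} prove that coordinate truncation is within a factor $4.44$ of minimax over orthosymmetric, quadratically convex sets. There the noise, the loss and the constraint share a coordinate system. \citet{JZ} study projection estimators over symmetric polytopes with Euclidean loss and white noise. We know of no earlier constant-factor truncation theorem for three arbitrary quadratic forms with one basis serving all noise levels.

\noindent\textbf{Preconditioned and Anytime SGD.}
Averaging with slowly decaying steps goes back to Ruppert and to \citet{PJ}. Optimal online rates under polynomial spectral decay appear in \citet{DB} and \citet{ZS}, the latter using coordinate-specific learning rates in a given basis. \citet{Meterez} study horizon-free schedules with averaging. \citet{SZW} compare preconditioned SGD with ridge regression. \citet{WF} obtain optimal power-law rates from momentum and a learned preconditioner whose rank depends on the horizon. These works evaluate risk on the training distribution.

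Under shift, \citet{LZCF} prove that accelerated SGD is optimal up to logarithms for certain power-law classes, with parameters tuned to $n$. That algorithm does not need the matrices $S$ and $T$. Ours uses them, as their general minimax estimator does, and covers every instance and every $n$ in one run.

\section{Problem Formulation and Minimax Lower Bound}

\textbf{Notations.} For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\preceq$ is the positive semidefinite order. We write $\|w\|_A^2=w^\top Aw$. The letter $C$ stands for a universal constant.

\subsection{Problem Setup}

Fix $d\times d$ matrices $S\succ0$, $M\succ0$ and $T\succeq0$. We observe i.i.d.\ source samples of
\[
y=x^\top w^*+\epsilon,\qquad \E xx^\top=S,\qquad \E\epsilon x=0,\qquad \|w^*\|_M\le1 .
\]
The target risk of an estimator $\hat w$ is $\E\|\hat w-w^*\|_T^2$. Fix also $\sigma>0$ and $\psi\ge3$.

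\begin{assumption}[Fourth Moment]\label{as:4}
For all $a\in\R^d$, $\E[(x^\top a)^2xx^\top]\preceq\psi\|a\|_S^2\,S$.
\end{assumption}
\begin{assumption}[Noise]\label{as:noise}
$\E[\epsilon^2xx^\top]\preceq\sigma^2S$.
\end{assumption}

Let $\mathcal P$ be the class of distributions satisfying these conditions. It contains the Gaussian class $\mathcal G$, in which $x\sim\mathcal N(0,S)$ and $\epsilon\sim\mathcal N(0,\sigma^2)$ are independent. Our benchmark is
\[
R_n=\inf_{\hat w}\sup_{\mathcal G}\E\|\hat w-w^*\|_T^2 ,
\]
where the infimum is over all estimators using $n$ samples. It is at most the minimax risk over $\mathcal P$.

Let $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $M^{-1/2}SM^{-1/2}$, with $\mu_i=0$ for $i>d$, and put
\[
v=\sigma^2+\psi\mu_1 .
\]
For an effective sample size $N>0$, define
\begin{equation}\label{eq:L}
L_T(N)=\min_{A\in\R^{d\times d}}J_N(A),\qquad
J_N(A)=\|T^{1/2}(I-A)M^{-1/2}\|^2+\frac1N\|T^{1/2}AS^{-1/2}\|_F^2 .
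\end{equation}
We write $L_S$ for the case $T=S$. Up to a conjugation of $A$, this is the program of \citet{LZCF}, whose estimator for sample size $n$ has risk at most $L_T(n/(2v))$ over $\mathcal P$. Directly from the definition,
\begin{equation}\label{eq:mono}
L_T(N)\text{ is nonincreasing and }NL_T(N)\text{ is nondecreasing.}
\end{equation}

\subsection{Minimax Lower Bound}

\begin{proposition}[Lower Bound]\label{prop:lower}
For $n\ge1$, let $N_n=4n/(\sigma^2+\mu_{4n})$. Then $R_n\ge L_T(N_n)/(4\pi^2)$.
\end{proposition}

\begin{remark}
This auxiliary bound is assembled from known tools. We use the prior of \citet{LZCF} conditionally on the design, which gives a functional of the type studied by \citet{PWX}. We evaluate it by a leave-one-out argument as in \citet{BLLT}. The term $\mu_{4n}$ keeps the bound informative as $\sigma\to0$.
\end{remark}

\section{Optimal Basis}

Our main result says that all the programs \eqref{eq:L}, for $N\in(0,\infty)$, are solved up to a constant by one nested family of projections.

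\begin{theorem}[One Basis for All Sample Sizes]\label{thm:basis}
For every $(S,T,M)$ there are a basis $u_1,\dots,u_d$ with $u_i^\top Su_j=\delta_{ij}$ and weights $m_1,\dots,m_d>0$ such that
\begin{equation}\label{eq:equiv}
\sum_im_i\theta_i^2\le\Big\|\sum_i\theta_iu_i\Big\|_M^2\le2\sum_im_i\theta_i^2\qquad\text{for all }\theta\in\R^d,
\end{equation}
and such that, with $c_i=m_1+\dots+m_i$, the following hold for every $N>0$:
\begin{align}
\sup_{\sum_im_i\theta_i^2\le1}\ \Big\|\sum_{i:\,c_i>N}\theta_iu_i\Big\|_T^2&\le192\,L_T(N),\label{eq:bias}\\
\frac1N\sum_{i:\,c_i\le N}\|u_i\|_T^2&\le3\,L_T(N).\label{eq:var}
\end{align}
The same basis also satisfies \eqref{eq:bias} and \eqref{eq:var} with $T$ replaced by $S$.
\end{theorem}

One can read $m_i$ as the cost of feature $i$ in effective samples. The rule is to take features in order until the budget $N$ is spent. Then \eqref{eq:bias} bounds the bias from the omitted features, and \eqref{eq:var} bounds the variance from the included ones. The weights need not be monotone in $i$. Changing the radius of the ellipsoid only rescales them, so the same ordered basis works for every radius.

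Algorithm~\ref{alg} gives the construction in coordinates where $S=I$. It solves $O(\log(2d\mu_1/\mu_d))$ semidefinite programs and uses no labels.

\begin{algorithm}[ht]
\caption{Ordered basis for a covariate shift, in coordinates where $S=I$}\label{alg}
\begin{algorithmic}
\State $D\gets M$ with each eigenvalue rounded down to an integer power of $2$
\State $U\gets I$; \ $\ell\gets$ the smallest integer with $4\cdot2^\ell\ge\lambda_{\min}(D)$
\While{$U\ne0$}
  \For{$X=T^{1/2}$ and then $X=I$}
    \State $Q\gets$ a minimizer of $\|XD^{-1}(U-Q)X\|$
    \State \qquad subject to $0\preceq Q\preceq U$, \ $QD=DQ$, \ $\tr(DQ)\le2\cdot2^\ell$
    \State $E\gets$ the spectral projection of $Q$ for $[1/2,1]$; \ $U\gets U-E$
    \State Append to the list orthonormal eigenvectors of $D$ spanning the range of $E$
  \EndFor
  \State $\ell\gets\ell+1$
\EndWhile
\Ensure The list $u_1,\dots,u_d$ and the weights $m_i=u_i^\top Du_i$
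\end{algorithmic}
\end{algorithm}

The central step is to show that each program has value at most $3L_{X^2}(2^\ell)$. We fix a dual variable $\rho$, a positive semidefinite matrix of trace one that weights the prediction errors. In the eigenspace of $D$ with cost $2^j$, we spend one feature on each eigenvector of $\rho$ whose weight exceeds $2^j/N$. Since the costs are geometric, an eigenvector of weight $\rho_i$ costs at most $2N\rho_i$ over all eigenspaces together. This is why no logarithm appears. The argument works inside any subspace invariant under $D$, so features chosen earlier never have to be revised.

Under Gaussian design, the theorem gives an optimal procedure at every signal-to-noise ratio.

\begin{theorem}[Least Squares on a Prefix]\label{thm:ls}
For $n\ge1$ and $\sigma>0$, let $\hat w$ be the least squares estimator over $\mathrm{span}\{u_i:c_i\le N_n\}$, computed from $16n$ samples. Then
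\[
\sup_{\mathcal G}\E\|\hat w-w^*\|_T^2\le1347\,L_T(N_n)\le C\,R_n .
\]
\end{theorem}

The sample size and the noise level enter only through the length of the prefix.

\section{Optimality of Preconditioned SGD}

Given a fixed matrix $G\succeq0$ and deterministic step sizes $\eta_t\ge0$, consider
\begin{equation}\label{eq:sgd}
w_0=0,\qquad w_t=w_{t-1}-\eta_tG\,x_t(x_t^\top w_{t-1}-y_t),\qquad \bar w_n=\frac1n\sum_{t=1}^nw_t .
\end{equation}

\subsection{SGD Upper Bound}

We choose $G$ so that feature $i$ is learned at a time proportional to $c_i$.

\begin{theorem}[One Run for All Sample Sizes]\label{thm:sgd}
Take the basis of Theorem~\ref{thm:basis}, and set
\[
G=\sum_{i=1}^dc_i^{-3/4}u_iu_i^\top,\qquad \eta_t=(96v)^{-3/4}\,t^{-1/4}.
\]
Then for every $n\ge1$,
\[
\sup_{\mathcal P}\E\|\bar w_n-w^*\|_T^2\le700\,L_T\Big(\frac n{96v}\Big)\le C\Big(1+\frac{\psi\mu_1}{\sigma^2}\Big)R_n .
\]
The same iterates satisfy the corresponding bounds for the source risk.
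\end{theorem}

By \eqref{eq:mono}, the first bound is within a universal factor of $L_T(n/(2v))$, the guarantee of the estimator that \citet{LZCF} compute separately for each $n$. In their regime, where $\sigma$, $\psi$ and an upper bound on $\mu_1$ are constants, the run is therefore minimax at all times. This includes their power-law and rank-one targets below the smoothness thresholds required for accelerated SGD. It also includes their emergence example, whose plateau and subsequent decay are followed by one trajectory.

\subsection{Optimality under the Trace Condition}

Analyses of SGD for least squares usually assume a condition at least as strong as
\begin{equation}\label{eq:trace}
\eta_t\tr(GS)\le2\qquad\text{for all }t .
\end{equation}
The choice in Theorem~\ref{thm:sgd} need not satisfy it: for $S=M=I$, the trace of $G$ is of order $d^{1/4}$. The run is stable because the step size has decayed before the slow coordinates accumulate much noise. The next theorem shows that imposing \eqref{eq:trace} replaces $\mu_1$ by
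\[
\omega=\sum_{i=1}^d\frac{\mu_i}{i},
\]
which is known in operator theory as the Matsaev norm of $M^{-1/2}SM^{-1/2}$.

\begin{theorem}[Cost of the Trace Condition]\label{thm:trace}
Fix $S$ and $M$.
\begin{enumerate}
\item For any $T$, let $G=\sum_ic_i^{-1}u_iu_i^\top$ and $\eta_t\equiv\eta=1/(16\sigma^2+16\psi\omega)$. Then \eqref{eq:trace} holds, and for every $n\ge1$,
\[
\sup_{\mathcal P}\E\|\bar w_n-w^*\|_T^2\le700\,L_T(\eta n).
\]
\item Suppose $\omega\ge4\mu_1$. There is a target $T$, with $L_T(N)\le3N^{-1/2}$ for all $N$, that has the following property. For every nonzero $G\succeq0$ there is $n\ge1$ such that, for all step sizes satisfying \eqref{eq:trace} and every deterministic convex combination $\hat w$ of $w_0,\dots,w_n$,
\[
\sup_{\mathcal G}\E\|\hat w-w^*\|_T^2\ge\frac1{12}\sqrt{\frac\omega n}\ge\frac1{36}\,L_T\Big(\frac n\omega\Big).
\]
\end{enumerate}
\end{theorem}

On the target in part 2, Theorem~\ref{thm:sgd} gives risk at most $C\sqrt{v/n}$. Consider a family of pairs $(S,M)$ with $\sigma$, $\psi$ and $\mu_1$ fixed. Under \eqref{eq:trace}, every target admits a fixed preconditioner that is minimax at all times, up to a uniform constant, \emph{if and only if} $\omega$ is bounded over the family. For $S=M=I$ the trace condition forces a loss of order at least $\sqrt{\log d}$, even if the step sizes and averaging weights are retuned for each $n$.

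\subsection{Further Discussions: Why Not an Eigenbasis?}\label{sec:eigen}

A basis that diagonalizes two of the three quadratic forms is either orthogonal for both $S$ and $M$, or orthogonal for $T$. The next examples rule out both options, even with arbitrary shrinkage along the basis vectors. Call $A$ \emph{diagonal in a basis} if each basis vector is an eigenvector of $A$.

\begin{example}[Source Principal Components]\label{ex:1}
Let $M=I$, let $S$ be diagonal with distinct entries in $[1,2]$, and let $T=zz^\top+d^{-1/2}I$ with $z=d^{-1/2}(1,\dots,1)^\top$. At $N=\sqrt d$, every $A$ that is diagonal in a basis orthogonal for both $S$ and $M$ has $J_N(A)\ge(\sqrt d/9)\,L_T(N)$.
\end{example}

\begin{example}[Target Principal Components]\label{ex:2}
Let $S=\diag(1,\delta)$, $M=\diag(\delta,1)$ and $T=zz^\top$ with $z=(1,1)^\top$ and $\delta>0$. Every $A$ that is diagonal in a $T$-orthogonal basis has $J_1(A)\ge L_T(1)/(4\delta)$.
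\end{example}

Example~\ref{ex:1} is in the spirit of the separation from ridge regression in \citet{LHL}. It shows that the factor $2$ in \eqref{eq:equiv} cannot be replaced by $1$.

\section{Conclusion}

Every linear covariate shift over an ellipsoid admits one order in which to learn features, and one preconditioner makes averaged SGD follow that order. We have not optimized the constants. Our construction assumes that $S$, $T$ and $M$ are known, and the comparison of SGD with the minimax risk depends on $\psi\mu_1/\sigma^2$, whereas the comparison for least squares does not. It remains open whether the basis can be computed at roughly the cost of an eigendecomposition, and whether it can be learned from unlabeled data during the run.

\appendix

\section{Preliminaries and Proof of Proposition~\ref{prop:lower}}

\subsection{Preliminaries}

Replace $w$, $x$ and $G$ by $S^{1/2}w$, $S^{-1/2}x$ and $S^{1/2}GS^{1/2}$. Replace $T$ and $M$ by $S^{-1/2}TS^{-1/2}$ and $S^{-1/2}MS^{-1/2}$. This preserves the assumptions, all risks, the recursion \eqref{eq:sgd} and the function $L_T$. Hence, except in the proofs of the examples, \textbf{we assume $S=I$}. The eigenvalues of $M$ are then $1/\mu_1\le\dots\le1/\mu_d$. All projections below are orthogonal.

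We use the duality identity of \citet[Theorem 3]{LZCF} in the form
\begin{equation}\label{eq:dual}
L_T(N)=\sup_{F\succ0,\ \tr(MF)\le1}\tr\big[T(F^{-1}+NI)^{-1}\big].
\end{equation}
For completeness, note that $J_N(A)$ is the maximum of $\tr[T((I-A)F(I-A)^\top+AA^\top/N)]$ over the compact convex set $\{F\succeq0:\tr(MF)\le1\}$. This expression is convex in $A$ and affine in $F$, so the minimum and maximum can be exchanged. For fixed $F$, the minimum is attained at $A=NF(I+NF)^{-1}$ and equals $\tr[TF(I+NF)^{-1}]$. Continuity in $F$ gives \eqref{eq:dual}.

We also use two standard facts. First, if $Z$ is an $r\times k$ standard Gaussian matrix with $r>k+1$, then
\begin{equation}\label{eq:wishart}
\E(Z^\top Z)^{-1}=\frac{I_k}{r-k-1}.
\end{equation}
Second, let $Y\sim\mathcal N(Zw,\sigma^2I)$ with $Z$ fixed, and let $w$ have a compactly supported $C^1$ density with finite Fisher information matrix $\mathcal I$. The matrix van Trees inequality states that every estimator satisfies
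\begin{equation}\label{eq:vt}
\E(\hat w-w)(\hat w-w)^\top\succeq(\mathcal I+Z^\top Z/\sigma^2)^{-1};
\end{equation}
see \citet{GL} and \citet[Lemma 2]{LZCF}.

\subsection{Proof of Proposition~\ref{prop:lower}}

Write $p=4n$ and $N=N_n$, and fix $F\succ0$ with $\tr(MF)\le1$. If $p\le d$, let $F_0$ be $\mu_p/p$ times the projection onto the span of eigenvectors of $M$ for its $p$ smallest eigenvalues. Otherwise let $F_0=0$. Then $\tr(MF_0)\le1$, so $\Gamma=(F+F_0)/(2\pi^2)$ satisfies $\tr(M\Gamma)\le\pi^{-2}$.

Write $M^{1/2}\Gamma M^{1/2}=O\diag(g_i^2/\pi^2)O^\top$ with $O$ orthogonal and $g_i>0$, so that $\sum_ig_i^2\le1$. Let the $\zeta_i$ be independent with densities $g_i^{-1}\cos^2(\pi\zeta_i/(2g_i))$ on $[-g_i,g_i]$, whose Fisher informations are $\pi^2/g_i^2$. The prior $w^*=M^{-1/2}O\zeta$ is supported in the ellipsoid and has information matrix $\Gamma^{-1}$. Applying \eqref{eq:vt} conditionally on the $n\times d$ Gaussian design $Z$ gives
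\[
R_n\ge\tr(T\,\E\Sigma),\qquad\Sigma=(\Gamma^{-1}+Z^\top Z/\sigma^2)^{-1}.
\]

Work in an orthonormal eigenbasis of $\Gamma$, with eigenvalues $\gamma_i$. The columns $z_i$ of $Z$ are still independent standard Gaussian vectors. Invariance under their sign changes shows that $\E\Sigma$ is diagonal. The Woodbury identity gives
\[
\Sigma_{ii}=\frac1{\gamma_i^{-1}+z_i^\top K_i^{-1}z_i},\qquad K_i=\sigma^2I_n+\sum_{l\ne i}\gamma_lz_lz_l^\top .
\]
By independence, $\E z_i^\top K_i^{-1}z_i=\E\tr K_i^{-1}\le n/\sigma^2$. If $p\le d$, then at least $p$ eigenvalues of $\Gamma$ are at least $\mu_p/(2\pi^2p)$. Keeping $p-1$ of the corresponding terms in $K_i$ and using \eqref{eq:wishart}, we also get
\[
\E\tr K_i^{-1}\le\frac{2\pi^2p}{\mu_p}\cdot\frac n{3n-2}\le\frac{2\pi^2p}{\mu_p}.
\]
In all cases $\E\tr K_i^{-1}\le2\pi^2p/\max\{\sigma^2,\mu_p\}\le4\pi^2N$. Jensen's inequality and $\Gamma^{-1}\preceq2\pi^2F^{-1}$ now yield
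\[
\E\Sigma\succeq(\Gamma^{-1}+4\pi^2NI)^{-1}\succeq\frac1{4\pi^2}(F^{-1}+NI)^{-1}.
\]
Take the supremum over $F$ and apply \eqref{eq:dual}. \qed

\section{Proofs for the Optimal Basis}

Write the rounded matrix of Algorithm~\ref{alg} as $D=\sum_{j\in\mathbb Z}2^jP_j$, where $P_j$ is the spectral projection of $M$ for $[2^j,2^{j+1})$. Then $D\preceq M\preceq2D$.

The next two lemmas hold for every $T\succeq0$ and $N>0$. In both, put $X=T^{1/2}$, take a minimizer $A$ in \eqref{eq:L}, and set
\[
B_0=X(I-A),\qquad B_1=XA,\qquad\beta=\|B_0M^{-1/2}\|^2,\qquad\nu=\|B_1\|_F^2/N .
\]
Thus $X=B_0+B_1$ and $\beta+\nu=L_T(N)$. By Cauchy--Schwarz,
\begin{equation}\label{eq:cs}
(\sqrt{2\beta}+\sqrt\nu)^2\le3L_T(N).
\end{equation}

\subsection{Variance and Bias at One Budget}

The first lemma shows that staying within the budget already controls the variance.

\begin{lemma}\label{lem:var}
Every projection $E$ with $\tr(DE)\le N$ satisfies $\tr(TE)\le3NL_T(N)$.
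\end{lemma}
\begin{proof}
We have $\|M^{1/2}E\|_F^2=\tr(ME)\le2N$. Hence
\[
\|XE\|_F\le\|B_0M^{-1/2}\|\,\|M^{1/2}E\|_F+\|B_1\|_F\le\sqrt N(\sqrt{2\beta}+\sqrt\nu).
\]
Square this and apply \eqref{eq:cs}.
\end{proof}

The second lemma controls the bias, whichever features have already been selected.

\begin{lemma}\label{lem:step}
Let $U$ be a projection commuting with $D$, and let $Q$ minimize $\|XD^{-1}(U-Q)X\|$ over
\[
\mathcal Q=\{Q:\ 0\preceq Q\preceq U,\ QD=DQ,\ \tr(DQ)\le2N\}.
\]
Let $E$ be the spectral projection of $Q$ for $[1/2,1]$. Then $E\preceq U$, $E$ commutes with $D$, and
\[
\tr(DE)\le4N,\qquad\|XD^{-1}(U-E)X\|\le6L_T(N).
\]
\end{lemma}
\begin{proof}
Fix $\rho\succeq0$ with $\tr\rho=1$ and eigenvalues $\rho_i$. We first find $Q_\rho\in\mathcal Q$ such that
\begin{equation}\label{eq:response}
\tr\big[\rho\,XD^{-1}(U-Q_\rho)X\big]\le3L_T(N).
\end{equation}
Let $\Pi_j$ be the spectral projection of $\rho$ for $(2^j/N,\infty)$. Put $U_j=UP_j$, which is a projection, and let $E_j\preceq U_j$ be the projection onto the range of $U_jX\Pi_j$. Set $Q_\rho=\sum_jE_j$. This is a projection below $U$ that commutes with $D$. Since $\rank E_j\le\rank\Pi_j$,
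\[
\tr(DQ_\rho)\le\sum_j2^j\rank\Pi_j=\sum_i\ \sum_{j:\,2^j<N\rho_i}2^j\le\sum_i2N\rho_i=2N .
\]
So $Q_\rho\in\mathcal Q$.

Let $V_j=U_j-E_j$. By construction $\Pi_jXV_j=0$, so the left side of \eqref{eq:response} equals
\[
\sum_j2^{-j}\|\rho^{1/2}XV_j\|_F^2=\sum_j2^{-j}\big\|\rho^{1/2}(I-\Pi_j)(B_0+B_1)V_j\big\|_F^2 .
\]
For $B_0$, use that $\Pi_j$ commutes with $\rho$, that $V_j\preceq P_j$, and that $D^{-1}\preceq2M^{-1}$:
\[
\sum_j2^{-j}\|\rho^{1/2}(I-\Pi_j)B_0V_j\|_F^2\le\sum_j2^{-j}\|\rho^{1/2}B_0P_j\|_F^2=\tr(\rho B_0D^{-1}B_0^\top)\le2\beta .
\]
For $B_1$, use $\|\rho^{1/2}(I-\Pi_j)\|^2\le2^j/N$:
\[
\sum_j2^{-j}\|\rho^{1/2}(I-\Pi_j)B_1V_j\|_F^2\le\frac1N\sum_j\|B_1P_j\|_F^2=\nu .
\]
The triangle inequality and \eqref{eq:cs} prove \eqref{eq:response}.

The function $(Q,\rho)\mapsto\tr[\rho XD^{-1}(U-Q)X]$ is affine in each variable, and both variables range over compact convex sets. For $Q\in\mathcal Q$, the matrix
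\[
XD^{-1}(U-Q)X=XD^{-1/2}(U-Q)D^{-1/2}X
\]
is positive semidefinite, so the maximum over $\rho$ is its norm. By the minimax theorem and \eqref{eq:response}, the minimizer $Q$ satisfies $\|XD^{-1}(U-Q)X\|\le3L_T(N)$.

Finally, $E$ is a function of $Q$ and therefore commutes with $D$. Diagonalizing $Q$ on the range of $U$ shows that $E\preceq U$, $E\preceq2Q$ and $U-E\preceq2(U-Q)$. The two claimed bounds follow.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:basis}}

We combine the solutions at geometrically spaced budgets, as is customary in real interpolation \citep{BL}. Let $U_\ell$ be the value of $U$ after stage $\ell$ of Algorithm~\ref{alg}. Set $U_\ell=I$ for $\ell$ before the first stage, and $U_\ell=0$ after termination. These projections decrease with $\ell$ and commute with $D$. We claim that for all $\ell\in\mathbb Z$,
\begin{equation}\label{eq:stage}
\tr\big(D(I-U_\ell)\big)\le16\cdot2^\ell,\qquad\|T^{1/2}D^{-1}U_\ell T^{1/2}\|\le6L_T(2^\ell),\qquad\|D^{-1}U_\ell\|\le6L_S(2^\ell).
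\end{equation}
By Lemma~\ref{lem:step}, stage $l$ removes two projections, each of cost at most $4\cdot2^l$. Summing over $l\le\ell$ proves the first bound. At an executed stage, the other two follow from Lemma~\ref{lem:step} with targets $T$ and $I$; removing the second projection can only decrease the norm bounded at the first call. Before the first stage, apply Lemma~\ref{lem:step} with $U=I$. There $4\cdot2^\ell<\lambda_{\min}(D)$ forces $E=0$, so the bounds hold again. After termination they are trivial.

Taking $A=I$ shows that $L_S(N)\le d/N$. The last bound in \eqref{eq:stage} therefore forces $U_\ell=0$ once $2^\ell>6d\|D\|$. So the algorithm stops after $O(\log(2d\mu_1/\mu_d))$ stages and returns an orthonormal eigenbasis of $D$. The relation $D\preceq M\preceq2D$ is then \eqref{eq:equiv}.

Given $N$, choose $\ell$ with $16\cdot2^\ell\le N<32\cdot2^\ell$. By \eqref{eq:stage}, every vector listed up to stage $\ell$ has $c_i\le N$. Hence $\sum_{c_i>N}u_iu_i^\top\preceq U_\ell$. Put $Y_i=m_i^{-1}T^{1/2}u_iu_i^\top T^{1/2}$. The left side of \eqref{eq:bias} equals $\|\sum_{c_i>N}Y_i\|$, and
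\begin{equation}\label{eq:Y}
\Big\|\sum_{i:\,c_i>N}Y_i\Big\|\le\|T^{1/2}D^{-1}U_\ell T^{1/2}\|\le6L_T(2^\ell)\le192L_T(N),
\end{equation}
where the last step uses \eqref{eq:mono}. Lemma~\ref{lem:var} with $E=\sum_{c_i\le N}u_iu_i^\top$ gives \eqref{eq:var}. The same arguments apply with $I$ in place of $T$. \qed

\medskip
We record one consequence. The trace of $M$ on a $k$-dimensional subspace is at least the sum of its $k$ smallest eigenvalues. Hence \eqref{eq:equiv} implies
\begin{equation}\label{eq:ck}
c_k\ge\frac{\kappa_k}2\ge\frac k{2\mu_1},\qquad\text{where }\kappa_k=\sum_{l\le k}\frac1{\mu_l}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:ls}}

Let $p=4n$, $N=N_n=p/(\sigma^2+\mu_p)$ and $k=\#\{i:c_i\le N\}$. If $k\ge p$, then \eqref{eq:ck} gives $(k-p+1)/(2\mu_p)\le c_k\le p/\mu_p$. So $k\le3p-1$ in all cases, and $4p-k-1\ge p$.

Write $w^*=\sum_i\theta_iu_i$ and $w_>=\sum_{i>k}\theta_iu_i$. The residual $x^\top w_>+\epsilon$ is centered Gaussian with variance $\sigma^2+\|w_>\|^2$, and is independent of the features $(u_i^\top x)_{i\le k}$. Least squares with $4p$ samples is therefore unbiased for $(\theta_i)_{i\le k}$, and \eqref{eq:wishart} gives
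\[
\E\|\hat w-w^*\|_T^2=\|w_>\|_T^2+\frac{\sigma^2+\|w_>\|^2}{4p-k-1}\sum_{i\le k}\|u_i\|_T^2 .
\]
In \eqref{eq:L}, let $A$ project onto the span of eigenvectors of $M$ for its $\min\{p,d\}$ smallest eigenvalues. This shows that $L_S(N)\le\mu_p+p/N\le2p/N$. The source version of \eqref{eq:bias} then gives $\sigma^2+\|w_>\|^2\le385p/N$. By \eqref{eq:bias} and \eqref{eq:var}, the risk is at most $(192+3\cdot385)L_T(N)=1347L_T(N)$. Proposition~\ref{prop:lower} completes the proof. \qed

\section{Proof of the SGD Upper Bound}

We first pass from truncation to gradual shrinkage. We then bound the scalar recursion in each coordinate, and finally control the gradient noise.

\subsection{Gradual Shrinkage}

\begin{lemma}\label{lem:filter}
Let $N>0$, $\sum_im_i\theta_i^2\le1$ and $|r_i|\le\min\{1,c_i/N\}$. Then
\[
\Big\|\sum_ir_i\theta_iu_i\Big\|_T^2\le384L_T(N),\qquad\sum_i\min\{1,N/c_i\}^{3/2}\|u_i\|_T^2\le9NL_T(N).
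\]
The same holds with $T$ replaced by $S$.
\end{lemma}
\begin{proof}
The first quantity is at most $\|\sum_ir_i^2Y_i\|$, and each $Y_i$ is positive semidefinite. Use
\[
\min\{1,c/N\}^2=\int_0^N\frac{2s}{N^2}\one\{c>s\}\,ds .
\]
By \eqref{eq:Y} and \eqref{eq:mono}, the norm is at most $384N^{-2}\int_0^NsL_T(s)\,ds\le384L_T(N)$. For the second quantity, use
\[
\min\{1,N/c\}^{3/2}=\int_N^\infty\tfrac32N^{3/2}s^{-5/2}\one\{c\le s\}\,ds .
\]
By \eqref{eq:var} and \eqref{eq:mono}, it is at most $\frac92N^{3/2}L_T(N)\int_N^\infty s^{-3/2}\,ds=9NL_T(N)$.
\end{proof}

\subsection{The Scalar Recursion}

For a sequence $a_t\in[0,1]$ and a time $n$, define $\Phi_{s,t}=\prod_{l=s+1}^t(1-a_l)$ and
\[
H_s=\sum_{t=s}^n\Phi_{s,t},\qquad r=\frac1n\sum_{t=1}^n\Phi_{0,t},\qquad h_s=\frac{a_sH_s}n,\qquad q_t=\sum_{s=1}^ta_s^2\Phi_{s,t}^2 .
\]

\begin{lemma}\label{lem:scalar}
Let $\tau\ge1$ and $a_t=t^{-1/4}\tau^{-3/4}$. Then
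\begin{equation}\label{eq:scalar}
0\le r\le\frac43\min\Big\{1,\frac\tau n\Big\},\qquad\sum_{s=1}^nh_s^2\le\frac4n\min\Big\{1,\frac n\tau\Big\}^{3/2}.
\end{equation}
Moreover, $q_t\le f_t(\tau):=2\min\{t^{-1/4}\tau^{-3/4},\,t^{1/2}\tau^{-3/2}\}$ for all $t\ge1$.
\end{lemma}
\begin{proof}
Let $b_s=\max\{\tau,s^{1/4}\tau^{3/4}\}$ for $s\ge0$. Then $b_s\ge1$, $b_{s+1}\le b_s+1/4$ and $a_{s+1}\ge1/b_{s+1}$. We show that $H_s\le\frac43b_s$ by backward induction from $H_n=1$:
\[
H_s=1+(1-a_{s+1})H_{s+1}\le1+\tfrac43(b_{s+1}-1)\le\tfrac43b_s .
\]
Since $0\le r\le\min\{1,H_0/n\}$, the bound on $r$ follows.

If $\tau\le n$, then $a_sb_s\le(n/s)^{1/4}$ for $1\le s\le n$, so
\[
\sum_{s=1}^nh_s^2\le\frac{16}{9n^2}\sum_{s=1}^n\sqrt{\frac ns}\le\frac{32}{9n}.
\]
If $\tau>n$, then $H_s\le n$ for $s\ge1$ gives $\sum_sh_s^2\le\sum_{s\le n}a_s^2\le2n^{1/2}\tau^{-3/2}$. This proves \eqref{eq:scalar}.

Next, $q_t\le\sum_{s\le t}a_s^2\le2t^{1/2}\tau^{-3/2}$ for all $t$. It remains to show that $q_t\le2a_t$. For $t\le\tau$ this follows from the preceding bound. For $t>\tau$ we have $t\ge2$ and $a_t\ge1/t$, so
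\[
\frac{a_{t-1}}{a_t}\le1+\frac1{4(t-1)}\le1+\frac{a_t}2 .
\]
By induction, $q_t=(1-a_t)^2q_{t-1}+a_t^2\le2a_t(1-a_t)(1+a_t/2)+a_t^2\le2a_t$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}

Let $N=n/(96v)$ and $\tau_i=96vc_i$, so that $\tau_i/n=c_i/N$. The eigenvalue of $\eta_tG$ on $u_i$ is $t^{-1/4}\tau_i^{-3/4}$. We add an index $i$ to the corresponding scalar quantities. By \eqref{eq:ck}, $\tau_i\ge48\psi i$. The function $f_t$ is decreasing, and $\int_0^\infty f_t(\tau)\,d\tau=8+4=12$ for every $t$. Thus Lemma~\ref{lem:scalar} gives
\begin{equation}\label{eq:stable}
\sum_iq_{t,i}\le\sum_{i\ge1}f_t(48\psi i)\le\frac{12}{48\psi}=\frac1{4\psi}\qquad\text{for all }t .
\end{equation}
This estimate takes the place of the trace condition in the usual self-bounding argument for the noise.

The error $e_t=w_t-w^*$ obeys
\[
e_t=(I-\eta_tG)e_{t-1}+\eta_tG\xi_t,\qquad\xi_t=(\epsilon_t-x_t^\top e_{t-1})x_t+e_{t-1}.
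\]
Given the past, $\xi_t$ is the centered version of $(\epsilon_t-x_t^\top e_{t-1})x_t$. So the $\xi_t$ are martingale differences, and Assumptions~\ref{as:4} and~\ref{as:noise} imply
\[
\E\xi_t\xi_t^\top\preceq2\big(\sigma^2+\psi\,\E\|e_{t-1}\|^2\big)I .
\]
We claim that $\E\xi_t\xi_t^\top\preceq4vI$ for all $t$. For $t=1$ this follows from $\|e_0\|^2\le\mu_1$. Suppose it holds up to time $t$. Unrolling the recursion and using orthogonality of martingale differences together with \eqref{eq:stable}, we get
\[
\E\|e_t\|^2\le\|e_0\|^2+4v\sum_iq_{t,i}\le\mu_1+\frac v\psi .
\]
Hence $\E\xi_{t+1}\xi_{t+1}^\top\preceq2(\sigma^2+\psi\mu_1+v)I=4vI$, which proves the claim.

Write $w^*=\sum_i\theta_iu_i$, so that $\sum_im_i\theta_i^2\le1$ by \eqref{eq:equiv}. Averaging the unrolled recursion gives
\[
\bar w_n-w^*=-\sum_ir_i\theta_iu_i+\sum_{s=1}^n\Big(\sum_ih_{s,i}u_iu_i^\top\Big)\xi_s .
\]
The coefficients are deterministic. The claim, \eqref{eq:scalar} and Lemma~\ref{lem:filter} therefore yield
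\begin{equation}\label{eq:final}
\E\|\bar w_n-w^*\|_T^2\le\Big\|\sum_ir_i\theta_iu_i\Big\|_T^2+4v\sum_i\|u_i\|_T^2\sum_{s=1}^nh_{s,i}^2\le\Big(\frac{16}9\cdot384+\frac{144vN}n\Big)L_T(N).
\end{equation}
The factor in parentheses is below $700$.

Finally, $N\le N_n\le4n/\sigma^2$. By \eqref{eq:mono} and Proposition~\ref{prop:lower},
\[
L_T(N)\le\frac{N_n}NL_T(N_n)\le\frac{384v}{\sigma^2}\cdot4\pi^2R_n .
\]
The source risk is bounded in the same way, using the source version of Lemma~\ref{lem:filter}. \qed

\section{Proofs for the Trace Condition and the Examples}

\subsection{Proof of Theorem~\ref{thm:trace}}

\textbf{Part 1.} Let $j=\lceil i/2\rceil$. The terms $l=j,\dots,i$ of $\kappa_i$ show that $\kappa_i\ge j/\mu_j$. Each $j$ arises from at most two values of $i$, so \eqref{eq:ck} gives $\sum_i1/c_i\le4\omega$. Hence $\eta\tr G\le1/(4\psi)$, and \eqref{eq:trace} holds.

Put $N=\eta n$ and $\tau_i=c_i/\eta\ge1$. Coordinate $i$ has the constant sequence $a_t=1/\tau_i$. Summing geometric series gives
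\[
0\le r_i\le\min\{1,\tau_i/n\},\qquad0\le h_{s,i}\le\min\{1/n,1/\tau_i\},\qquad q_{t,i}\le1/\tau_i .
\]
Thus \eqref{eq:scalar} holds, and $\sum_iq_{t,i}\le\eta\tr G\le1/(4\psi)$ as in \eqref{eq:stable}. These bounds and $\tau_i/n=c_i/N$ are all that was used to derive \eqref{eq:final}. Since $\omega\ge\mu_1$, we have $144vN/n\le9$, and the factor in \eqref{eq:final} is again below $700$.

\medskip\noindent\textbf{Part 2.} Choose orthonormal coordinates in which $M=\diag(1/\mu_i)$, and let $T=\diag(\mu_i^{-1}\kappa_i^{-1/2})$. In \eqref{eq:L}, let $A$ keep the coordinates with $\kappa_i\le N$. With $\kappa_0=0$,
\[
L_T(N)\le N^{-1/2}+\frac1N\sum_{i:\,\kappa_i\le N}\frac{\kappa_i-\kappa_{i-1}}{\sqrt{\kappa_i}}\le3N^{-1/2}.
\]

Now fix $G$, which need not be diagonal. After rescaling the step sizes we may assume $\tr G=1$, so that \eqref{eq:trace} reads $\eta_t\le2$. Since $\kappa_i\le i/\mu_i$, we have $\sum_i1/(\omega\kappa_i)\ge1=\sum_iG_{ii}$. Hence some $i$ has $G_{ii}\le1/(\omega\kappa_i)$. Set $n=\lfloor\omega\kappa_i/4\rfloor$. Because $\omega\kappa_i\ge\omega/\mu_1\ge4$, we have $n\ge1$ and $n\ge\omega\kappa_i/8$.

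The mean of the iterate is $\E w_t=\big(I-\prod_{s\le t}(I-\eta_sG)\big)w^*$. Every eigenvalue $g$ of $G$ satisfies $|1-\eta_sg|\le1$. Telescoping gives, for $t\le n$,
\[
1-\prod_{s\le t}(1-\eta_sg)=\sum_{s\le t}\eta_sg\prod_{l<s}(1-\eta_lg)\le2ng .
\]
Therefore $\E\hat w=Bw^*$ for a symmetric matrix $B\preceq2nG$, and in particular $B_{ii}\le1/2$. Let $w^*$ be $\sqrt{\mu_i}$ times the $i$-th coordinate vector. Since $T$ is diagonal, Jensen's inequality gives
\[
\E\|\hat w-w^*\|_T^2\ge T_{ii}\,\mu_i(1-B_{ii})^2\ge\frac1{4\sqrt{\kappa_i}}\ge\frac14\sqrt{\frac\omega{8n}}\ge\frac1{12}\sqrt{\frac\omega n}.
\]
The last inequality of the theorem follows from $L_T(n/\omega)\le3\sqrt{\omega/n}$. \qed

\subsection{Proof of the Examples}

Here we use the original coordinates.

\begin{proof}[Proof of Example~\ref{ex:1}]
For $A=zz^\top$, the two terms of $J_N(A)$ are at most $d^{-1/2}$ and $2d^{-1/2}$. Hence $L_T(N)\le3/\sqrt d$. A basis orthogonal for both $S$ and $M=I$ consists of multiples of the coordinate vectors, because $S$ has distinct eigenvalues. For $A=\diag(a_i)$, use $T\succeq zz^\top$ in the first term, and use $T\succeq d^{-1/2}I$ and $S\preceq2I$ in the second:
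\[
J_N(A)\ge\frac1d\sum_i\Big((1-a_i)^2+\frac{a_i^2}2\Big)\ge\frac13 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:2}]
Taking $A=\diag(1,0)$ gives $L_T(1)\le2$. A $T$-orthogonal basis $b_1,b_2$ has $(z^\top b_1)(z^\top b_2)=0$, say with $z^\top b_2=0$. If $Ab_i=a_ib_i$, then $z^\top A=a_1z^\top$, as one checks on $b_1$ and $b_2$. Therefore
\[
J_1(A)=\big((1-a_1)^2+a_1^2\big)\Big(1+\frac1\delta\Big)\ge\frac1{2\delta}.\qedhere
\]
\end{proof}

\end{document}
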